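# CONVEX SELECTION OF MEANS AND VARIANCES FOR SIMULATING THE TRUNCATED MULTIVARIATE STUDENT-t DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Botev and L'Ecuyer sample a Student-t vector restricted to a box by shifting the means of a sequential proposal. They select the shifts by a convex program when there are $\nu\ge1$ degrees of freedom. We give a convex program, valid for every $\nu>0$, that also selects the variances and determines a unique proposal. Its acceptance probability is at least that of every mean-shift proposal with the same variable order, even one with state-dependent shifts and an arbitrary law for the scale variable. For bounded boxes and a non-diagonal scale matrix the gain is strict. It is exponential in the dimension under explicit conditions on the width, the position and the dependence. In the tail regime considered by Botev and L'Ecuyer, in fixed dimension, the new estimator has vanishing relative error when the threshold and $\nu$ both tend to infinity.

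## 1 INTRODUCTION

Let $\mathbf X$ be a standard Student-t vector in $\mathbb R^d$, $d\ge2$, with $\nu>0$ degrees of freedom, and let $C$ be an invertible matrix. Fix a box $B=I_1\times\dots\times I_d$, where $I_k$ has endpoints $-\infty\le l_k<u_k\le\infty$. We wish to estimate

$$\ell=\mathbb P(C\mathbf X\in B)\tag{1}$$

and to draw exact samples of $\mathbf X$ given $C\mathbf X\in B$.

Botev and L'Ecuyer (2015) address both tasks by adapting the minimax tilting of Botev (2017). Their Theorem 3.1 states that, for $\nu\ge1$, the $d+1$ shifts that minimize the largest likelihood ratio are given by the unique solution of a convex program. They ask whether vanishing relative error holds in a suitable tail regime. Botev and Chen (2022) proved bounded relative error in a tail regime with $\nu$ fixed, and Cao and Katzfuss (2023) reduced the cost of tilting in the normal case. All of these proposals tilt the conditional means and leave the conditional variances untilted.

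This article strengthens the parameter selection theorem in three ways.

1. For every $\nu>0$ we solve the minimax problem over all laws of the scale variable and all state-dependent shifts. The solution gives the best acceptance probability that shifts can achieve.
2. We embed this solution in a convex program that also tilts the variances. The result is never worse, and it is strictly better whenever $B$ is bounded and $CC^\top$ is not diagonal. Theorem 4.2 gives conditions under which the gain is exponential in $d$.
3. In the tail regime of Botev and L'Ecuyer we obtain vanishing relative error as the threshold and $\nu$ tend to infinity, at any relative speed. The relative error of their estimator can diverge in this limit.

The idea is to move a diagonal Gaussian factor between the constraints and the normal density before taking the Cholesky decomposition. Such factors are familiar from expectation propagation (Cunningham, Hennig, and Lacoste-Julien 2011). Bouchard and Lakshminarayanan (2015) use them in a different convex upper bound on normal integrals, without a sampler. Liesenfeld and Richard (2010) fit the variances of a sequential proposal by least squares, which does not supply a rejection constant. Chan (2026) obtains a rejection constant for scalar Markov chains by bounding univariate terms separately, as we do here for general dependence. Our contribution is a rejection constant whose logarithm is jointly convex in the linear tilt, the quadratic tilt and the scale variable, together with its analysis.

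Section 2 reviews mean-shift proposals. Section 3 presents the new program and a finite implementation, and Section 4 compares efficiencies. The proofs are in the appendices.

## 2 SEQUENTIAL PROPOSALS WITH SHIFTED MEANS

Write $\mathbf Y=C\mathbf X$ and $\Sigma=CC^\top=LL^\top$, where $L$ is the lower Cholesky factor. Put $Q=\Sigma^{-1}$ and $\alpha=(\nu+d)/2$. We may take $\mathbf Y\mid S\sim\mathsf N(\mathbf 0,\Sigma/S)$, where $S$ is gamma with shape and rate $\nu/2$. On $(0,\infty)\times B$ the joint density is

$$f(s,\mathbf y)=\rho(s)\,e^{-s\mathbf y^\top Q\mathbf y/2},\qquad \rho(s)=\frac{(\nu/2)^{\nu/2}\,s^{\alpha-1}e^{-\nu s/2}}{\Gamma(\nu/2)(2\pi)^{d/2}\det L}.\tag{2}$$

Thus $\ell=\int_0^\infty\rho(s)\mathcal Z(s)\,ds$, where $\mathcal Z(s)=\int_Be^{-s\mathbf y^\top Q\mathbf y/2}d\mathbf y$.

Suppose that $g$ is a density on $(0,\infty)\times B$ with $f\le Mg$. Rejection sampling from $g$ then accepts with probability $\ell/M$. For $(S,\mathbf Y)\sim g$, the estimator $\widehat\ell=f(S,\mathbf Y)/g(S,\mathbf Y)$ is unbiased and satisfies

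$$\operatorname{Var}(\widehat\ell)/\ell^2\le M/\ell-1.\tag{3}$$

Let $\mathcal G$ be the class of *mean-shift proposals*

$$g(s)\prod_kg_k(y_k\mid s,y_1,\dots,y_{k-1}).$$

Here $g(s)$ is any density, and $g_k$ is a normal density with variance $L_{kk}^2/s$, truncated to $I_k$. Its location may be any measurable function of $(s,y_1,\dots,y_{k-1})$.

The separation-of-variables proposal of Genz (see Genz and Bretz 2009) belongs to $\mathcal G$. It keeps the original law of $S$ and the original conditional means. The proposal of Botev and L'Ecuyer also belongs to $\mathcal G$. It draws $R=\sqrt{\nu S}$ from $\mathsf N(\eta,1)$ truncated to $(0,\infty)$, and adds $L_{kk}\mu_k/\sqrt s$ to the $k$-th conditional mean.

Let $\psi^*$ be the minimax value of their log-likelihood ratio, including its additive constant. In the variables $r$ and $\mathbf z=\sqrt sL^{-1}\mathbf y$, this log-ratio contains the term $(\nu-1)\ln r$. If no $I_k$ is bounded, one can let $r\downarrow0$ with $\mathbf z$ fixed while the other terms stay bounded. In that case $\psi^*=\infty$ for $\nu<1$, so a different proposal is needed.

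## 3 TILTING THE MEANS AND THE VARIANCES

### 3.1 The Convex Program

Let $\Theta$ be the set of pairs $(\Delta,\beta)$ with $\beta\in\mathbb R^d$ and $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_d)$, where $\Delta_k\ge0$ and $\Delta_k=0$ if $I_k$ is unbounded. For $s>0$ define $A=sQ+\Delta$, $\mathbf c=-A^{-1}\beta$ and the pivots

$$p_k=\min\{\xi^\top A\xi:\ \xi_1=\dots=\xi_{k-1}=0,\ \xi_k=1\}.\tag{4}$$

They satisfy $s/L_{kk}^2\le p_k-\Delta_k\le sQ_{kk}$, with equality on the left when $\Delta=0$.

The minimizers in (4) are the columns of a unit lower triangular matrix $V$ with $V^\top AV=\operatorname{diag}(p_1,\dots,p_d)$. Hence $m_k=y_k-[V^{-1}(\mathbf y-\mathbf c)]_k$ is an affine function of $y_1,\dots,y_{k-1}$. Completing the square gives

$$-\frac s2\mathbf y^\top Q\mathbf y=\frac12\beta^\top A^{-1}\beta+\sum_k\Big[-\frac{p_k}2(y_k-m_k)^2+\frac{\Delta_k}2y_k^2+\beta_ky_k\Big].\tag{5}$$

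Given $s$ and the earlier coordinates, we draw $y_k$ from the density on $I_k$ proportional to the exponential of the $k$-th bracket. This is a truncated normal density with precision $p_k-\Delta_k>0$. Its log-normalizer is $j_k(m_k)$, where

$$j_k(m)=\ln\int_{I_k}\exp\Big(-\frac{p_k}2(y-m)^2+\frac{\Delta_k}2y^2+\beta_ky\Big)dy.\tag{6}$$

With $J_k=\sup_mj_k(m)$, the resulting density $g(\mathbf y\mid s)$ satisfies

$$\ln\frac{e^{-s\mathbf y^\top Q\mathbf y/2}}{g(\mathbf y\mid s)}=\frac12\beta^\top A^{-1}\beta+\sum_kj_k(m_k)\le\frac12\beta^\top A^{-1}\beta+\sum_kJ_k\stackrel{\rm def}=\Psi(s,\Delta,\beta).\tag{7}$$

We select the parameters by minimizing this bound, with or without the quadratic tilt:

$$U(s)=\inf_{(\Delta,\beta)\in\Theta}\Psi(s,\Delta,\beta),\qquad U_0(s)=\inf_\beta\Psi(s,0,\beta).\tag{8}$$

The corresponding densities for the scale variable are $g^*(s)=\rho(s)e^{U(s)}/M^*$ and $g_0(s)=\rho(s)e^{U_0(s)}/M_0$, where

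$$M^*=\int_0^\infty\rho\, e^{U}ds,\qquad M_0=\int_0^\infty\rho\, e^{U_0}ds.\tag{9}$$

Finally, for $\mathbf D\in(0,\infty)^d$ and $\mathbf x$ in the interior of $B$, put

$$H_{s,\mathbf D}(\mathbf x)=-\frac s2\mathbf x^\top Q\mathbf x+\sum_kh_k(x_k),\qquad h_k(x)=\min_\theta\,\ln\int_{I_k}e^{\theta(y-x)-D_k(y^2-x^2)/2}dy.\tag{10}$$

Let $\mathbf D^0$ have entries $s/L_{kk}^2$. The following theorem is proved in Appendix A.

**Theorem 3.1 (Selection of Means and Variances).** *Let $\nu>0$.*

*(a) The function $\Psi$ is jointly convex on $(0,\infty)\times\Theta$ and nonincreasing in $s$. For each $s$, the first program in (8) attains its minimum, and all its minimizers give the same density $g^*(\mathbf y\mid s)$. The proposal $g^*=g^*(s)g^*(\mathbf y\mid s)$ satisfies $f\le M^*g^*$.*

*(b) The second program in (8) has the unique solution $\beta=-sQ\mathbf x$, where $\mathbf x$ is the unique stationary point of the strictly concave function $H_{s,\mathbf D^0}$ in the interior of $B$. The resulting proposal $g_0$ attains*

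$$\min_{g\in\mathcal G}\ \operatorname*{ess\,sup}\frac fg=M_0.$$

*Up to null sets, it is the only minimizer whose shifts $\mu_k$ depend on $s$ alone.*

*(c) We have $\ell\le M^*\le M_0\le\min\{1,e^{\psi^*}\}$.*

For fixed $s$, the second program in (8) is a reformulation of the normal saddle-point problem in Botev (2017, Lemma 3.1).

Evaluating $\Psi$ takes one Cholesky decomposition and $d$ univariate maximizations. If $I_k$ is unbounded, $j_k$ is concave. If $I_k$ is bounded, every stationary point of $j_k$ is the mean of a density on $I_k$, and $j_k''\ge-p_k$. A grid of mesh $h$ on $I_k$ therefore determines $J_k$ to within $p_kh^2/8$.

### 3.2 Estimation and Exact Sampling With Finitely Many Programs

It suffices to solve (8) at finitely many nodes and interpolate. Piecewise envelopes go back to Gilks and Wild (1992), and Görür and Teh (2011) use chords for the convex part of a log-density.

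Fix $\varepsilon\in(0,1]$ and a number $0<\ell_0\le M^*$. Any positive lower bound on $\ell$ will do. Set

$$\zeta=\sqrt{\frac\varepsilon{4\alpha}},\qquad\Lambda=\frac2\nu\ln\frac2{\varepsilon\ell_0},\qquad T=\Lambda+\sqrt{2\Lambda},\qquad N=\lceil T/\zeta\rceil.$$

The nodes are $s_i=e^{-T}\big(\frac{1+\zeta}{1-\zeta}\big)^i$, $i=0,\dots,N$.

For $s=(1-t)s_i+ts_{i+1}$ with $t\in[0,1]$, put $\widehat U(s)=(1-t)U(s_i)+tU(s_{i+1})$. Let the $k$-th conditional density $\widehat g_k$ be the normalized geometric mean, with weights $1-t$ and $t$, of the optimal ones at $s_i$ and $s_{i+1}$. It is again a truncated normal density.

For $s\notin[s_0,s_N]$, use the conditional densities of Genz, and define $\widehat U$ so that $\rho e^{\widehat U}$ is the original density of $S$.

With $\widehat M=\int\rho e^{\widehat U}ds$, the density $\widehat g(s)=\rho e^{\widehat U}/\widehat M$ is a mixture of $N+2$ truncated gamma densities.

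**Proposition 3.2 (Finite Implementation).** *For every $\nu>0$ we have $f\le\widehat M\,\widehat g$ and $\widehat M\le e^{2\varepsilon}M^*$.*

The proof is in Appendix B.

**Algorithm 1: Estimating $\ell$ and sampling exactly.**

**Require:** $\nu$, $C$, $B$, $\varepsilon$, $\ell_0$ and a sample size $n$.

1. Solve the first program in (8) at $s_0,\dots,s_N$, and compute $\widehat M$.
2. For $i=1,\dots,n$:
   - Draw $S$ from $\widehat g(s)$, and then $Y_k$ from $\widehat g_k$ for $k=1,\dots,d$.
   - Set $\widehat\ell_i=f(S,\mathbf Y)/\widehat g(S,\mathbf Y)$.
   - With probability $\widehat\ell_i/\widehat M$, output the exact sample $C^{-1}\mathbf Y$.
3. Return $n^{-1}\sum_i\widehat\ell_i$.

The set-up solves $N+1$ convex programs, where Botev and L'Ecuyer solve one. Each replication then takes $d+1$ univariate draws and $O(d^2)$ arithmetic operations, as theirs does. The sampler stays exact with suboptimal parameters, provided each $U(s_i)$ is replaced by a finite upper bound on the corresponding value of $\Psi$.

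## 4 AN EFFICIENCY STUDY

We state the results for $g^*$. By Proposition 3.2, the bounds on $M^*$ hold for Algorithm 1 up to the factor $e^{2\varepsilon}$.

First consider the tail regime of Botev and L'Ecuyer, in which $B=\{\mathbf y\ge\gamma\Sigma\mathbf l^*\}$ with $\gamma>0$. The matrix $\Sigma$ and the vector $\mathbf l^*>\mathbf 0$ are fixed. Put

$$\kappa_1=\mathbf l^{*\top}\Sigma\mathbf l^*,\qquad\kappa_2=d^2\max_k\frac{Q_{kk}-L_{kk}^{-2}}{(l_k^*)^2}.$$

**Theorem 4.1 (Tail Regions).** *In this regime the following hold.*

*(a) For all $\gamma>0$ and $\nu\ge2d+4$,*

$$\ln\frac{M^*}\ell\le\kappa_2\Big(\frac1{\gamma^2}+\frac{\kappa_1}\nu\Big).\tag{11}$$

*Hence, as $\min\{\gamma,\nu\}\to\infty$, the acceptance probability tends to one and the relative error tends to zero.*

*(b) There are $c,\nu_0>0$, depending only on $d$ and $\kappa_1$, such that for $\nu\ge\nu_0$ the estimator $\widehat\ell_{\rm BL}$ of Botev and L'Ecuyer, with any $(\eta,\mu)$, satisfies*

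$$\mathbb E[\widehat\ell_{\rm BL}^{\,2}]/\ell^2\ge c\min\{\sqrt\nu,\ \gamma/\sqrt\nu\}.$$

*(c) For each fixed $\nu>0$, the ratio $\ell/M^*=\ell/M_0$ has a positive limit as $\gamma\to\infty$. The limit equals one if and only if $\Sigma$ is diagonal.*

For example, when $\gamma=\nu\to\infty$, the relative variance is $O(1/\nu)$ for $g^*$ and at least of order $\sqrt\nu$ for $\widehat\ell_{\rm BL}$. Part (c) explains why $\nu$ must grow in (a): for fixed $\nu$ and non-diagonal $\Sigma$, no mean-shift proposal has acceptance probability tending to one.

Now let $B$ be bounded. Rescaling the coordinates of $\mathbf Y$ leaves $\ell$, $M^*$ and $M_0$ unchanged. We may therefore assume that $B=\mathbf a+[-w,w]^d$ and that the eigenvalues of $Q$ lie in $[\lambda,1]$ for some $\lambda>0$. We measure width, position and dependence by

$$\tau=\frac{(\nu+d)w^2}\nu,\qquad b=1+\frac{\|\mathbf a\|^2}{dw^2},\qquad F=\sum_{j<k}Q_{jk}^2.$$

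**Theorem 4.2 (Bounded Boxes).** *Let $B$ be bounded and normalized as above, and let $\Sigma$ be non-diagonal. For every $\nu>0$ and every order of the variables,*

$$\ln\frac{M^*}\ell\le\frac{4\tau^2F}\lambda,\qquad\ln\frac{M_0}{M^*}\ge\frac{\tau F}{6(1+b\tau)}\exp\Big(-16\tau\sqrt{bd/F}\Big)>0.\tag{12}$$

*In particular, if $\tau$ is fixed, $b$ is bounded and $F/d$ is bounded away from zero, then $M_0/M^*\ge e^{cd}$ for some $c>0$ independent of $d$ and $\nu$.*

The two theorems are proved in Appendices C and D.

**Example 4.3 (Dense Precision Matrix).** Let $d$ be a power of two, and let $W$ be the Sylvester–Hadamard matrix divided by $\sqrt d$, so that $W$ is symmetric and orthogonal. Take $Q=(2I+W)/3$ and $B=[-w,w]^d$. Then $\lambda=1/3$, $b=1$ and $F=(d-1)/18$, so the gain is exponential in $d$ for each fixed $\tau$.

If instead $\tau=d^{-2/3}$, the acceptance probability of $g^*$ is at least $\exp(-\frac23d^{-1/3})$, which tends to one. Every mean-shift proposal, in every order of the variables, accepts with probability at most $\exp(-(1-o(1))d^{1/3}/108)$.

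## 5 CONCLUDING REMARKS

Convex parameter selection extends to every $\nu>0$, to the whole law of the scale variable, and to the conditional variances. The choice of the scale law and of scale-dependent shifts gives the tail results, and the choice of variances gives the exponential gain on bounded boxes.

Three limitations remain. When no $I_k$ is bounded, our program forces $\Delta=0$, so it attains the mean-shift optimum without improving on it. When $\Delta\ne0$, the bound (7) need not be attained, and we do not claim that $g^*$ is optimal among all proposals with modified variances. Finally, our comparisons are analytical, and the practical balance between set-up cost and acceptance probability has not been measured.

## APPENDIX A: PROOF OF THEOREM 3.1

**Lemma A.1.** *Let $q(y)\propto e^{\theta y-Dy^2/2}$ be a density on an interval $I$, with $D>0$, mean $x$ and variance $v$.*

*(i) We have $Dv\le1$.*

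*(ii) If $I=[l,\infty)$, then $Dx-\theta=q(l)$, $Dv+(x-l)q(l)=1$ and $v\le(x-l)^2$.*

*(iii) If $I$ has length $2w$, then $1/v\ge D+e^{-Dw^2/2}/(4w^2)$.*

*Proof.* We have $-q'=(Dy-\theta)q$. If $I$ has endpoints $l$ and $u$, integration by parts against $y-x$ gives

$$Dv=1-(u-x)q(u)-(x-l)q(l),$$

where terms at infinite endpoints vanish. This proves (i) and the second identity in (ii). Integrating $-q'$ gives the first identity. A log-concave law has nonincreasing mean residual life, so

$$\mathbb E(Y-l)^2=2\int_l^\infty\mathbb E(Y-t)_+\,dt\le2(x-l)\int_l^\infty\mathbb P(Y>t)\,dt=2(x-l)^2.$$

This completes (ii).

For (iii), translate and reflect so that $I=[-w,w]$ and $\theta\ge0$. Then $q(w)\ge e^{-Dw^2/2}/(2w)$ and $v\le w^2-x^2\le2w(w-x)$. Hence $1/v-D\ge(w-x)q(w)/v\ge q(w)/(2w)$. ∎

We next describe the maximum of (10). The mean of $q$ increases strictly with $\theta$ and ranges over the interior of $I$. The unique minimizer $\theta(x)$ in (10) is therefore the parameter with mean $x$, and

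$$h_k'(x)=D_kx-\theta(x),\qquad h_k''(x)=D_k-1/v\le0.$$

Let $\operatorname{Ent}$ denote differential entropy. By Gibbs' inequality, $h_k(x)$ is the maximum of $\operatorname{Ent}(q)-D_k\operatorname{Var}(q)/2$ over densities on $I_k$ with mean $x$.

Taking $\theta=D_kx$ in (10) gives $h_k\le\frac12\ln(2\pi/D_k)$. The maximum-entropy property of the exponential law gives $h_k(x)\le1+\ln|x-e|$ for each finite endpoint $e$. Thus $H_{s,\mathbf D}$ is strictly concave and tends to $-\infty$ at the boundary of $B$ and at infinity. It has a unique maximizer $\mathbf x$, which is interior. Its maximum is

$$\mathcal H(s,\mathbf D)=\max_{q_1,\dots,q_d}\Big\{\sum_k\Big[\operatorname{Ent}(q_k)-\frac{D_k}2\operatorname{Var}(q_k)\Big]-\frac s2\bar{\mathbf x}^\top Q\bar{\mathbf x}\Big\},\tag{13}$$

where $q_k$ is a density on $I_k$ with mean $\bar x_k$.

Let $\theta_k$ and $v_k$ be the parameter and the variance of the maximizing $q_k$. Stationarity reads

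$$s(Q\mathbf x)_k=D_kx_k-\theta_k.\tag{14}$$

Inserting the same densities into (13) for another vector $\mathbf D'$ gives

$$\mathcal H(s,\mathbf D')\ge\mathcal H(s,\mathbf D)+\frac12\sum_k(D_k-D_k')v_k.\tag{15}$$

Jensen's inequality with the density $\prod_kq_k$ gives the usual mean-field bound, also used in Botev (2017, Lemma 4.1):

$$\ln\mathcal Z(s)\ge\mathcal H(s,\mathbf D)-\frac12\sum_k(sQ_{kk}-D_k)v_k.\tag{16}$$

**Lemma A.2.** *Fix $s$ and an admissible $\Delta$, and put $D_k=p_k-\Delta_k$. Suppose that, for all $k$ and $\theta$, the density on $I_k$ proportional to $e^{\theta y-D_ky^2/2}$ has variance at most $1/p_k$. If $\mathbf x$ maximizes $H_{s,\mathbf D}$, then $\Psi(s,\Delta,-A\mathbf x)=\mathcal H(s,\mathbf D)$.*

*Proof.* Let $\beta=-A\mathbf x$. By (14), $\theta_k=p_kx_k+\beta_k$. Write $K_k(\theta)=\ln\int_{I_k}e^{\theta y-D_ky^2/2}dy$, so that

$$j_k(m)=K_k(p_km+\beta_k)-p_km^2/2.$$

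The hypothesis says that $j_k''=p_k^2K_k''-p_k\le0$. Also $j_k'(x_k)=p_k(K_k'(\theta_k)-x_k)=0$. Therefore

$$J_k=K_k(\theta_k)-p_kx_k^2/2=h_k(x_k)+\beta_kx_k+\Delta_kx_k^2/2.$$

Summing over $k$ and adding $\frac12\beta^\top A^{-1}\beta=\frac12\mathbf x^\top A\mathbf x$ gives $H_{s,\mathbf D}(\mathbf x)$. ∎

**Convexity.** For fixed $m$, the exponent in (6) is affine in $(p_k,\Delta_k,\beta_k)$. By Hölder's inequality $j_k(m)$ is jointly convex in these variables, and so is $J_k$. Moreover, $J_k$ is nonincreasing in $p_k$.

By (4), $p_k$ is concave in $(s,\Delta)$ and increasing in $s$. Thus $J_k$ is convex in $(s,\Delta,\beta)$ and nonincreasing in $s$. The same holds for

$$\tfrac12\beta^\top A^{-1}\beta=\max_{\mathbf x}\big(-\beta^\top\mathbf x-\tfrac12\mathbf x^\top A\mathbf x\big),\tag{17}$$

and hence for $\Psi$. As a supremum of continuous functions, $\Psi$ is lower semicontinuous.

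Integrating (7), and bounding (6) by an integral over $\mathbb R$, gives

$$\ln\mathcal Z(s)\le U(s)\le U_0(s)\le\Psi(s,0,\mathbf 0)\le\tfrac d2\ln(2\pi/s)+\ln\det L.\tag{18}$$

In particular, $U$ and $U_0$ are finite, convex and nonincreasing.

**Existence.** Fix $\mathbf x$ and $r>0$ with $[x_k-2r,x_k+2r]\subset I_k$ for all $k$. Put $\beta_k'=\beta_k+\Delta_kx_k$, and choose $\sigma_k=\pm1$ with $\sigma_k\beta_k'=|\beta_k'|$.

In (6), take $m=x_k+\sigma_kr$ and keep only the points $y=x_k+\sigma_kt$ with $t\in[r,2r]$. Since $p_k\le sQ_{kk}+\Delta_k$ and $t^2-(t-r)^2\ge r^2$, we obtain

$$J_k\ge\beta_kx_k+\tfrac12\Delta_kx_k^2+r|\beta_k'|+\tfrac12r^2\Delta_k+\ln r-\tfrac12sQ_{kk}r^2.$$

Evaluating the right side of (17) at the same $\mathbf x$ now gives

$$\Psi\ge\text{const}+\sum_k\big(r|\beta_k'|+\tfrac12r^2\Delta_k\big).$$

For fixed $s$ the sublevel sets are therefore compact, and the minimum is attained. A jointly lower semicontinuous function with attained minima admits a minimizer that is measurable in $s$ (Rockafellar and Wets 1998, Theorem 14.37). The bound $f\le M^*g^*$ follows from (7).

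**Uniqueness of the density.** We first note that $J_k$, where finite, is strictly decreasing in $p_k$. This is clear when the supremum over $m$ is attained. A finite supremum is attained unless $I_k$ is unbounded and $\beta_k=0$, and in that case $J_k=\frac12\ln(2\pi/p_k)$.

Take two minimizers. At their midpoint, every convexity inequality above is an equality. For (17), this forces the maximizer $\mathbf c$ to be the same at both ends. By strict monotonicity of $J_k$, the midpoint value of $p_k$ is the average of its end values. The unique minimizers in (4) are then also the same at both ends. So the two solutions share $\mathbf c$, $V$ and the functions $m_k$.

Let a dot denote the difference between the two solutions. Then $\dot\beta_k=-\dot\Delta_kc_k$, and

$$\sum_k\dot p_k(y_k-m_k)^2=\sum_k\dot\Delta_k(y_k-c_k)^2\qquad\text{for all }\mathbf y.$$

Comparing the terms that contain $y_d$ gives $\dot p_d=\dot\Delta_d$ and $\dot p_dm_d=\dot\Delta_dc_d$, so the $d$-th summands agree. Cancelling them and repeating shows that all the summands agree. The $k$-th brackets in (5) therefore differ by the constant $-\dot\Delta_kc_k^2/2$, and they define the same conditional density. This proves (a).

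**The minimax property.** Let $g\in\mathcal G$. Its $k$-th factor is proportional to $e^{\theta y_k-D_k^0y_k^2/2}$, with $\theta$ depending on $s$ and the earlier coordinates. By (10), for every interior point $\mathbf y$,

$$\ln\frac{e^{-s\mathbf y^\top Q\mathbf y/2}}{g(\mathbf y\mid s)}\ge H_{s,\mathbf D^0}(\mathbf y).\tag{19}$$

The conditional densities of Section 3.1 have this form when $\Delta=0$, so $U_0(s)\ge\mathcal H(s,\mathbf D^0)$. Lemmas A.1(i) and A.2 show that $\beta=-sQ\mathbf x$ attains this value. Hence

$$U_0(s)=\mathcal H(s,\mathbf D^0).\tag{20}$$

The minimizer is unique because (17) is strictly convex in $\beta$. By (7), $f\le M_0g_0$.

Suppose now that $f\le Mg$ almost everywhere. By (19) and the continuity of $H_{s,\mathbf D^0}$, we have $\rho(s)e^{U_0(s)}\le Mg(s)$ for almost every $s$. Integration gives $M\ge M_0$, and equality forces $g(s)=g_0(s)$ almost everywhere.

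If in addition the shifts depend on $s$ alone, the left side of (19) is continuous in $\mathbf y$. Then (19) must be an equality at the maximizer $\mathbf x$. Uniqueness of the minimizing $\theta$ in (10) determines each shift. This proves (b).

Finally, $\rho$ times the exponential of the last expression in (18) is the original density of $S$. Thus $\ell\le M^*\le M_0\le1$. The proposals of Botev and L'Ecuyer lie in $\mathcal G$, so (b) gives $M_0\le e^{\psi^*}$. This proves (c). ∎

## APPENDIX B: PROOF OF PROPOSITION 3.2

By Hölder's inequality, a weighted geometric mean of two densities has integral at most one. Each $\widehat g_k$ is therefore at least the unnormalized geometric mean. Averaging (7) at $s_i$ and $s_{i+1}$ gives $e^{-s\mathbf y^\top Q\mathbf y/2}\le e^{\widehat U(s)}\widehat g(\mathbf y\mid s)$. Outside $[s_0,s_N]$ the same bound follows from (7) and (18). Hence $f\le\widehat M\widehat g$.

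Put $G=\rho e^U$, and note that $\alpha>1$ and $\zeta<1/2$. On $[s_i,s_{i+1}]$, the function $\ln s$ exceeds its chord by at most $(s_{i+1}/s_i-1)^2/8\le2\zeta^2$. By convexity of the exponential, $\rho e^{\widehat U}$ is at most $e^{2(\alpha-1)\zeta^2}$ times the linear interpolant of $G$. Therefore

$$\int_{s_0}^{s_N}\rho e^{\widehat U}ds\le e^{2(\alpha-1)\zeta^2}\frac{2\zeta}{1-\zeta^2}\sum_is_iG(s_i).$$

Convexity of $U$ gives $G(s(1+t))\,G(s(1-t))\ge G(s)^2(1-t^2)^{\alpha-1}$ for $0\le t<1$. By the arithmetic–geometric mean inequality,

$$\int_{s_i(1-\zeta)}^{s_i(1+\zeta)}G\,ds\ge2\zeta s_iG(s_i)(1-\zeta^2)^{(\alpha-1)/2}.$$

These intervals do not overlap, so

$$\int_{s_0}^{s_N}\rho e^{\widehat U}ds\le e^{2(\alpha-1)\zeta^2}(1-\zeta^2)^{-(\alpha+1)/2}M^*\le e^{4\alpha\zeta^2}M^*=e^\varepsilon M^*.$$

Since $s_N\ge e^T$, the rest of $\widehat M$ is at most $\mathbb P(|\ln S|\ge T)$ under the original law of $S$. Chernoff's inequality bounds the two tails by $\exp(-\frac\nu2(e^{\pm T}-1\mp T))$. Moreover,

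$$e^T-1-T\ge e^{-T}-1+T\ge\frac{T^2}{2+T}\ge\Lambda.$$

The tails thus contribute at most $\varepsilon\ell_0$, and $\widehat M\le(e^\varepsilon+\varepsilon)M^*\le e^{2\varepsilon}M^*$. ∎

## APPENDIX C: PROOF OF THEOREM 4.1

Write $\mathbb E_*$ for expectation under $g^*(s)$. For any box, Jensen's inequality gives

$$\ln\frac{M^*}\ell\le\mathbb E_*[U-\ln\mathcal Z],\qquad\ln\frac{M_0}{M^*}\ge\mathbb E_*[U_0-U].\tag{21}$$

We also use the fact that reweighting a density by a nondecreasing function makes it stochastically larger, and reweighting by a nonincreasing function makes it smaller.

**(a)** Here $\Delta=0$ is forced, so $U=U_0$. Let $\mathbf x$ maximize $H_{s,\mathbf D^0}$, and put $\mathbf l=\gamma\Sigma\mathbf l^*$, $\mathbf e=\mathbf x-\mathbf l>\mathbf 0$ and $\omega=sQ\mathbf x$. By (14) and Lemma A.1(ii),

$$D_k^0v_k+\omega_ke_k=1,\qquad v_k\le e_k^2.$$

It follows that

$$s\gamma\,\mathbf e^\top\mathbf l^*=s\,\mathbf e^\top Q\mathbf l\le\mathbf e^\top\omega\le d.\tag{22}$$

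Combining (16), (20) and (22), we obtain

$$U(s)-\ln\mathcal Z(s)\le\frac s2\sum_k(Q_{kk}-L_{kk}^{-2})e_k^2\le\frac{s\kappa_2}{2d^2}(\mathbf e^\top\mathbf l^*)^2\le\frac{\kappa_2}{2s\gamma^2}.\tag{23}$$

It remains to bound $\mathbb E_*[1/S]$. By (13) and (20), $U$ is a maximum of affine functions of $s$. Wherever it is differentiable,

$$-2sU'(s)=\omega^\top\mathbf x+\sum_kD_k^0v_k=\omega^\top\mathbf l+d\le s\gamma^2\kappa_1+2d,$$

where the last step uses (22). Hence $s^de^{s\gamma^2\kappa_1/2+U(s)}$ is nondecreasing. So $g^*(s)$ stochastically dominates the gamma law with shape $(\nu-d)/2$ and rate $(\nu+\gamma^2\kappa_1)/2$. For $\nu\ge2d+4$ this gives

$$\mathbb E_*[1/S]\le\frac{\nu+\gamma^2\kappa_1}{\nu-d-2}\le2\Big(1+\frac{\gamma^2\kappa_1}\nu\Big).$$

Now (21) and (23) yield (11), and (3) gives the claim on the relative error.

**(b)** We have

$$e^{s\gamma^2\kappa_1/2}\mathcal Z(s)=\int_{\mathbf e\ge\mathbf 0}\exp\big(-s\gamma\,\mathbf e^\top\mathbf l^*-s\,\mathbf e^\top Q\mathbf e/2\big)d\mathbf e.$$

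This integral is nonincreasing in $s$. The substitution $\mathbf e\mapsto\mathbf e/s$ shows that its product with $s^d$ is nondecreasing. Under the target $f/\ell$, for $\nu>d$, the variable $(\nu+\gamma^2\kappa_1)S$ therefore lies stochastically between $\chi^2_{\nu-d}$ and $\chi^2_{\nu+d}$.

Put $r_0=\nu/\sqrt{\nu+\gamma^2\kappa_1}$. By Chebyshev's inequality there is a constant $c_1=c_1(d)$ such that the event

$$E=\{|R/r_0-1|\le c_1/\sqrt\nu\}$$

has target probability at least $1/2$. Take $\nu_0>\max\{d,4c_1^2\}$, so that $R\ge r_0/2$ on $E$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The proposal density of $R$ is $\phi(r-\eta)/\Phi(\eta)$. For $\eta\ge-1$ it is at most $3$. For $\eta<-1$, the Mills inequality $\Phi(\eta)\ge\phi(\eta)/(2|\eta|)$ bounds it by $2|\eta|e^{-r|\eta|}\le1/r$. The proposal probability of $E$ thus satisfies

$$g(E)\le\frac{2c_1(3r_0+2)}{\sqrt\nu}\le6c_1\Big(\frac{\sqrt\nu}{\gamma\sqrt{\kappa_1}}+\frac1{\sqrt\nu}\Big).$$

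The Cauchy–Schwarz inequality gives $(\ell/2)^2\le g(E)\,\mathbb E[\widehat\ell_{\rm BL}^{\,2}]$, which proves (b).

**(c)** Let $\mathcal Z_1$ and $U_1$ correspond to $\gamma=1$. Scaling in (13) and in the definition of $\mathcal Z$ gives $U(s)=U_1(s\gamma^2)+d\ln\gamma$ and $\mathcal Z(s)=\gamma^d\mathcal Z_1(s\gamma^2)$. By monotone convergence,

$$\frac\ell{M^*}=\frac{\int s^{\alpha-1}e^{-\nu s/(2\gamma^2)}\mathcal Z_1\,ds}{\int s^{\alpha-1}e^{-\nu s/(2\gamma^2)}e^{U_1}ds}\longrightarrow\frac{\int s^{\alpha-1}\mathcal Z_1\,ds}{\int s^{\alpha-1}e^{U_1}ds}.$$

When $\gamma=1$ we have $\mathbf x^\top Q\mathbf x\ge\kappa_1$ on $B$. Together with $h_k\le\frac12\ln(2\pi/D_k^0)$, this gives $e^{U_1(s)}\le\text{const}\cdot s^{-d/2}e^{-s\kappa_1/2}$. Both limiting integrals are therefore finite and positive for $\nu>0$.

If $\Sigma$ is diagonal, (23) shows that the limit is one. Conversely, if the limit is one, then $\mathcal Z_1(s)=e^{U_1(s)}$ for some $s$, and (7) is an equality throughout $B$. By Lemma A.1(ii) each $j_k$ is strictly concave, so each $m_k$ is constant. Then $V$ is the identity and $Q$ is diagonal. ∎

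## APPENDIX D: PROOF OF THEOREM 4.2

Put $t=sw^2$ and $\delta=e^{-t/2}/4$, and choose $\Delta_k=\delta/w^2$ for all $k$. Since $D_k=p_k-\Delta_k\le sQ_{kk}\le s$, Lemma A.1(iii) verifies the hypothesis of Lemma A.2. Hence $U(s)\le\mathcal H(s,\mathbf D)$. Let $\mathbf x$, $q_k$ and $v_k$ refer to the maximizer for this $\mathbf D$.

Let $\mathbf o_k=(Q_{jk})_{j>k}$ and $Q_{>k}=(Q_{ij})_{i,j>k}$. Then $\|\mathbf o_k\|\le1$ and $\sum_k\|\mathbf o_k\|^2=F$. By (4),

$$D_k=sQ_{kk}-s\,\mathbf o_k^\top\big(Q_{>k}+(\delta/t)I\big)^{-1}\mathbf o_k,$$

and $D_k^0$ is the same expression with $\delta=0$.

The eigenvalues of $Q_{>k}$ lie in $[\lambda,1]$. Also $\lambda t+\delta\ge\lambda/4$, and $\delta/(t+\delta)=(1+4te^{t/2})^{-1}\ge e^{-9t/2}$. Therefore

$$sQ_{kk}-D_k\le\frac{4st}\lambda\|\mathbf o_k\|^2,\qquad D_k-D_k^0\ge se^{-9t/2}\|\mathbf o_k\|^2.\tag{24}$$

**Bounds for fixed $s$.** Since $v_k\le w^2$, inequalities (16) and (24) give

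$$U(s)-\ln\mathcal Z(s)\le2t^2F/\lambda.\tag{25}$$

By (14), $\ln q_k(y)=-D_k(y-x_k)^2/2-s(Q\mathbf x)_ky+\text{const}$. This function varies by at most $2t+2sw|(Q\mathbf x)_k|$ on $I_k$. Comparison with the uniform density gives

$$v_k\ge\frac{w^2}3\exp\big(-2t-2sw|(Q\mathbf x)_k|\big).$$

Put $\kappa=\sqrt{bd/F}$. Then $\kappa\ge\sqrt2$, because $2F\le\operatorname{tr}Q^2\le d$. By the Cauchy–Schwarz inequality and $\|\mathbf x\|^2\le2bdw^2$,

$$\frac1F\sum_k\|\mathbf o_k\|^2|(Q\mathbf x)_k|\le\frac{\|Q\mathbf x\|}{\sqrt F}\le\sqrt2\,\kappa w.$$

Now apply (15) with $\mathbf D'=\mathbf D^0$, then (20) and (24), and finally Jensen's inequality with weights $\|\mathbf o_k\|^2/F$. This yields

$$U_0(s)-U(s)\ge\frac12\sum_k(D_k-D_k^0)v_k\ge\frac{Ft}6e^{-(13/2+2\sqrt2\kappa)t}\ge\frac{Ft}6e^{-8\kappa t}.\tag{26}$$

**Averaging over $s$.** Since $U$ is nonincreasing, $g^*(s)$ is stochastically smaller than the gamma law with shape $\alpha$ and rate $\nu/2$. Its size-biased version is stochastically smaller than the gamma law with shape $\alpha+1$ and the same rate. With $t=Sw^2$, this gives

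$$\mathbb E_*t\le\tau,\qquad\frac{\mathbb E_*t^2}{\mathbb E_*t}\le\frac{(\nu+d+2)w^2}\nu\le2\tau.\tag{27}$$

The first inequality in (12) follows from (21), (25) and (27).

For the second, we need a lower bound on $\mathbb E_*t$. Formulas (13) and (20) give $U\le U_0\le d\ln(2w)$. Jensen's inequality with the uniform density on $B$ gives

$$U(s)\ge\ln\mathcal Z(s)\ge d\ln(2w)-sbdw^2/2.$$

Thus $U(0+)=d\ln(2w)$, and convexity implies that $U(s)+sbdw^2/2$ is nondecreasing. So $g^*(s)$ stochastically dominates the gamma law with shape $\alpha$ and rate $(\nu+bdw^2)/2$, and

$$\mathbb E_*t\ge\frac{(\nu+d)w^2}{\nu+bdw^2}\ge\frac\tau{1+b\tau}.$$

Jensen's inequality under the size-biased law, together with (27), gives

$$\mathbb E_*\big[te^{-8\kappa t}\big]\ge\frac\tau{1+b\tau}\,e^{-16\kappa\tau}.$$

Combining this with (21) and (26) proves the second inequality in (12). The quantities $\tau$, $b$, $F$ and $\lambda$ do not depend on the order of the variables, so both bounds hold in every order. ∎
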